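\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Or}{\mathrm{O}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp bounds for continuous rotation frames\\ via fixed-point-free actions}
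\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frame averaging makes a predictor rotation invariant by evaluating it on several
rotated copies of the input. How many copies are needed if continuous predictors
are to stay continuous? For $n$ points in $\R^3$, the bounds of Dym, Lawrence and
Siegel are $2$ and $n(n-1)$.

We determine this number up to an additive constant. It is $n+O(1)$ for ordered
point clouds and $2n+O(1)$ for unordered ones. The upper bounds come from a
theorem on choosing an axis continuously, which we derive from the existence of an
action of $\SO(3)$ on a disk without fixed points. For unordered clouds we also
find the leading term in every other dimension: the answer is exactly $n$ in the
plane, and $dn-O(d^2\log n)$ in $\R^d$ for $d\ge4$.
\end{abstract}

\section{Introduction}

The energy of a molecule does not depend on its orientation, and neither should a
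learned approximation of it. One can build this symmetry into the architecture, or
impose it afterwards on an arbitrary predictor $f$. Canonicalization \cite{Kaba}
does the latter by rotating each input into a standard pose before applying $f$.
Frame averaging \cite{Puny} selects a finite list of poses and averages the values
of $f$ on them. Each pose costs one evaluation of $f$.

These operations can destroy continuity, because the selected poses may jump as
the input moves. The remedy is to give the poses weights that fade out before a
jump occurs. Pozdnyakov and Ceriotti \cite{PC} did this in three dimensions, with
one pose for each pair of points. Dym, Lawrence and Siegel \cite{DLS} developed
the general theory under the name \emph{robust frames}, and studied their least
possible size. For rotations of $n\ge d$ points in $\R^d$, they showed that one
pose is not enough and that about $n^{d-1}$ poses suffice. To our knowledge, these
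are the best published bounds.

We close this gap in three dimensions, up to an additive constant. The answer
depends on whether the points carry labels. For ordered clouds the optimal size is
$n+O(1)$. For unordered clouds, which are the inputs of a permutation-invariant
network, it is $2n+O(1)$.

Both values are well below $3n$, the number of degrees of freedom. The saving has
a topological source. No continuous rule attaches an axis to every cloud. However,
we prove that there is a rule which attaches an axis to some clouds and a bounded
number of poses to all the others, with a bound independent of $n$. Once an axis
is available, only a planar problem remains.

For unordered clouds this phenomenon ends in dimension three. We show that for
every fixed $d\ge4$ they need $(d-o(1))n$ poses, and that $dn$ always suffice. The
leading coefficients in dimensions $2,3,4,5,\dots$ are therefore $1,2,4,5,\dots$.

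\paragraph{Paper organization.}
Section~\ref{sec:prelims} contains the definitions and the standard facts that we
use, and Section~\ref{sec:results} states the results. We prove the axis theorem
in Section~\ref{sec:axis}. All of our lower bounds rest on one lemma, which is
proved in Section~\ref{sec:method}. Sections~\ref{sec:A}, \ref{sec:B}
and~\ref{sec:C} prove Theorems~\ref{thm:A}, \ref{thm:B} and~\ref{thm:C}.

\subsection{Preliminaries}\label{sec:prelims}

\paragraph{Robust frames.}
Throughout, $G$ is a compact Lie group, and a \emph{$G$-space} is a metric space
on which $G$ acts continuously by isometries. We write $Gx$ for the orbit of $x$
and $G_x$ for its stabilizer.

\begin{definition}
A \emph{robust frame} on a $G$-space $M$ assigns to each $x\in M$ a finitely
supported probability measure $\rho_x$ on $Gx$, such that $\rho_{gx}=\rho_x$ for
all $g\in G$, and $x\mapsto\int f\,d\rho_x$ is continuous for every bounded
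continuous $f\colon M\to\R$.

The atoms of $\rho_x$ are the \emph{poses} of $x$, and $|\rho_x|$ is their number.
The \emph{size} of $\rho$ is $\sup_x|\rho_x|$. We write $\kappa(G,M)$ for the
least size of a robust frame.
\end{definition}

In \cite{DLS}, a frame is recorded as a measure on $G$. Pushing that measure
forward by $g\mapsto g^{-1}x$ gives $\rho_x$, with no more atoms. Conversely,
choosing one group element for each pose gives a measure on $G$ with the same
averaging operator. Thus $\kappa$ counts evaluations of the predictor.

We use two simple properties repeatedly. The first is \emph{semicontinuity}:
$|\rho_{x'}|\ge|\rho_x|$ for all $x'$ close enough to $x$. The second is
\emph{gluing}: if $\psi_1,\dots,\psi_b$ is an invariant partition of unity and
$\rho^i$ is a robust frame on $\{\psi_i>0\}$, then $\sum_i\psi_i\rho^i$ is a
robust frame.

\paragraph{Point clouds.}
The space of \emph{ordered} clouds is $\cO_{d,n}=\R^{d\times n}$, with one column
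for each point. The space of \emph{unordered} clouds is
$\cU_{d,n}=\R^{d\times n}/S_n$, the space of $n$-point multisets. The group
$\Or(d)$ acts on both. A robust frame on the compact set of clouds of Frobenius
norm one extends to all clouds by scaling. It is therefore enough to prove upper
bounds for these \emph{unit clouds}.

\paragraph{Topological terminology.}
Representations are real, orthogonal and finite-dimensional. For a representation
$V$, we write $S(V)$ for its unit sphere and $V^H$ for the subspace fixed by $H$.
The following facts are standard; see \cite[Chapters I, II and VI]{Bredon}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:stab} If $x_i\to x$ in a $G$-space, then there are $g_i\to e$ with
$g_iG_{x_i}g_i^{-1}\subseteq G_x$ for all large $i$.
\item\label{F:ext} A continuous equivariant map from a closed invariant subset of
a $G$-space to the closed unit ball of a representation extends to such a map on
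the whole space. (Apply Tietze's theorem and average over $G$.)
\item\label{F:tube} Every point close enough to an orbit $Gv$ in a representation
has a unique nearest point on $Gv$, and the resulting retraction is continuous and
equivariant. If $L$ is a $G_v$-invariant subspace that meets the tangent space of
$Gv$ at $v$ only in $0$, then $G_{v+y}=(G_v)_y$ for all small $y\in L$.
\end{enumerate}

\section{Main Results}\label{sec:results}

\subsection{Choosing an axis continuously}

An \emph{axis field} on an $\SO(3)$-space is a continuous equivariant map to the
space $\R P^2$ of lines through the origin. The top principal direction of a cloud
is an axis field where the top eigenvalue is simple. But the clouds it misses
include all those with isotropic covariance, and these form a space of dimension
about $3n$.

Our first result says that an axis field can always be chosen so that what it
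misses is cheap to handle.

\begin{theorem}\label{thm:axis}
There is an absolute constant $C$ with the following property. Every compact
$\SO(3)$-space $M$ without fixed points has a continuous invariant function
$\psi\colon M\to[0,1]$ such that $\{\psi>0\}$ carries an axis field and
$\{\psi<1\}$ carries a robust frame of size at most $C$.
\end{theorem}

The key ingredient is classical. Conner and Montgomery \cite{CM} found an action
of $\SO(3)$ without fixed points on a Euclidean space, and Oliver \cite{Oliver}
found one on a disk. The idea of using such actions to pass from a group to its
proper subgroups goes back to Oliver's proof of the Conner conjecture
\cite{OliverConner}.

\subsection{Frames in two and three dimensions}

The previous bounds are as follows.

\begin{theorem}[\cite{DLS}]
For $n\ge d\ge2$,
\[
2\le\kappa(\SO(d),\cO_{d,n})\le(d-1)!\binom{n}{d-1}.
\]
\end{theorem}

The upper bound, like the construction of \cite{PC}, uses one pose for each tuple
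of $d-1$ points. Such a rule needs no labels, so it is also the natural benchmark
for unordered clouds. We show that it is optimal in the plane, and too large by a
factor of about $n/2$ in space. Below, $C$ is the constant of
Theorem~\ref{thm:axis}.

\begin{atheorem}\label{thm:A}
For every $n\ge4$,
\[
\kappa(\SO(2),\cU_{2,n})=n
\qquad\text{and}\qquad
2n-2\le\kappa(\SO(3),\cU_{3,n})\le2n+C.
\]
\end{atheorem}

In three dimensions, labelling the points halves the cost.

\begin{atheorem}\label{thm:B}
For every $n\ge4$,
\[
n\le\kappa(\SO(3),\cO_{3,n})\le n+1+C.
\]
\end{atheorem}

\subsection{Frames in higher dimensions}

From dimension four on, unordered clouds need one pose for almost every degree of
freedom. The same holds if the frame must remove both rotations and permutations,
so that the predictor needs no symmetry at all. Logarithms are in base two.

\begin{atheorem}\label{thm:C}
Let $d\ge4$ and $n\ge2$, and let $G$ be $\SO(d)$ or $\Or(d)$. Then
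\[
dn-15d^2\log n\le\kappa(G,\cU_{d,n})\le\kappa(G\times S_n,\cO_{d,n})\le dn.
\]
\end{atheorem}

\subsection{Open Questions}

Our theorems count evaluations of the predictor. They do not bound the time needed
to compute the poses, and the proof of Theorem~\ref{thm:axis} is not constructive.

\begin{question}
Are there efficiently computable frames that attain the bounds of
Theorems~\ref{thm:A} and~\ref{thm:B}? What are the exact additive constants?
\end{question}

Our arguments also leave some leading coefficients undetermined.

\begin{question}
What is the leading term of $\kappa$ for ordered clouds when $d\ge4$, and for
unordered clouds under $\Or(2)$ and $\Or(3)$?
\end{question}

\section{Proof of Theorem~\ref{thm:axis}}\label{sec:axis}

In this section $G=\SO(3)$, and all maps are continuous.

\begin{restated}{thm:axis}
There is an absolute constant $C$ with the following property. Every compact
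$\SO(3)$-space $M$ without fixed points has a continuous invariant function
$\psi\colon M\to[0,1]$ such that $\{\psi>0\}$ carries an axis field and
$\{\psi<1\}$ carries a robust frame of size at most $C$.
\end{restated}

We rely on the following theorem.

\begin{theorem}[Oliver \cite{Oliver}]\label{thm:oliver}
A compact Lie group with nonabelian identity component has a smooth action on some
closed disk such that no point is fixed by the whole group.
\end{theorem}

Up to conjugacy, the proper closed subgroups of $G$ are the cyclic groups $\Z_m$,
the dihedral groups $D_m$ of order $2m$, the groups $\SO(2)$ and $\Or(2)$, and the
tetrahedral, octahedral and icosahedral groups. Each of them lies in a conjugate
of $\Or(2)$, of the octahedral group or of the icosahedral group. Fix a
representation $E_0$ with $E_0^G=0$ in which each of these three groups fixes a
unit vector; the spherical harmonics of degree six are an example. Then for every
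proper closed subgroup $H$ there is an equivariant map $G/H\to S(E_0)$.

\begin{lemma}\label{lem:universal}
There is a representation $E$ with $E^G=0$ such that every compact $G$-space $M$
without fixed points has an equivariant map to $S(E)$.
\end{lemma}

\begin{proof}
Let $Y$ be the disk given by Theorem~\ref{thm:oliver}. Each orbit in $Y$ maps
equivariantly to $S(E_0)$, and by \ref{F:ext} this map extends to $Y$. By
compactness, some $b$ of these extensions have no common zero. Together they form
an equivariant map $Y\to E_0^b\setminus\{0\}$. Put $E=E_0^{b+6}$. This choice does
not involve $M$.

Partition $M$ into invariant sets $M_1,\dots,M_7$, according to whether $G_x$ is
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item icosahedral,
\item octahedral,
\item tetrahedral,
\item contained in a conjugate of $\Or(2)$, with an element of order at least three,
\item conjugate to $D_2$,
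\item conjugate to $\Z_2$, or
\item trivial.
\end{enumerate}
Enlarging a proper closed subgroup to another one never moves it later in this
list. By \ref{F:stab}, each set $\Sigma_i=M_1\cup\dots\cup M_i$ is therefore
closed. Put $\Sigma_0=\varnothing$.

For $i\le6$ there is an equivariant map $f_i\colon M_i\to S(E_0)$. Indeed, for
$i\ne4$ the stabilizers on $M_i$ are conjugate to a single nontrivial finite group
$H$. The map $x\mapsto G_x$ takes values in the space $G/N(H)$ of conjugates of
$H$, and it is continuous by \ref{F:stab}. The normalizer $N(H)$ is a proper
subgroup, so $G/N(H)$ maps to $S(E_0)$. For $i=4$, all elements of $G_x$ of order
at least three have the same axis. By \ref{F:stab} this axis depends continuously
on $x$, and we obtain a map to $\R P^2=G/\Or(2)$ and then to $S(E_0)$.

On $M_7$ the action is free, so $M_7\to M_7/G$ is a principal bundle
\cite[Chapter II]{Bredon}. Its base is metrizable, hence paracompact. A fiber
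bundle with contractible fiber over a paracompact base has a section
\cite{DoldPart}. A section of the associated bundle with fiber $Y$ is an
equivariant map $M_7\to Y$. Composing and normalizing, we obtain
$f_7\colon M_7\to S(E_0^b)$.

For each $i$, the set $M_i$ is closed in $M\setminus\Sigma_{i-1}$. Use
\ref{F:ext} to extend $f_i$ to $M\setminus\Sigma_{i-1}$, with values in the unit
ball. Multiply the extension by $\dist(x,\Sigma_{i-1})$, read as $1$ if
$\Sigma_{i-1}$ is empty, and extend it by zero. The result is a continuous
equivariant map $F_i$ on $M$ that does not vanish on $M_i$. Hence
$(F_1,\dots,F_7)\colon M\to E$ has no zero and can be normalized.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axis}]
We first work on the fixed space $S(E)$. Its points with infinite stabilizer form
a closed set $Z$, which carries an axis field as in case (4) above. Represent each
axis by the orthogonal projection onto it, and use \ref{F:ext} to extend this to
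an equivariant map from $S(E)$ to the symmetric $3\times3$ matrices. Let $W_0$ be
the set where the top eigenvalue is simple. It is open and invariant, it contains
$Z$, and the top eigenline is an axis field on it.

By compactness and \ref{F:tube}, the set $S(E)\setminus W_0$ is covered by
finitely many invariant open sets $W_1,\dots,W_l$ with equivariant retractions
$r_i\colon W_i\to Gy_i$, where each $G_{y_i}$ is finite. Define
\[
C=\sum_{i=1}^l|G_{y_i}|,
\]
and choose an invariant partition of unity $\psi_0,\dots,\psi_l$ subordinate to
$W_0,\dots,W_l$.

Given $M$, let $F\colon M\to S(E)$ be the map from Lemma~\ref{lem:universal}, and
put $\psi=\psi_0\circ F$. The axis field on $W_0$ pulls back to $\{\psi>0\}$. For
$i\ge1$ and $F(x)\in W_i$, put
\[
\rho^i_x=\frac1{|G_{y_i}|}\sum_{g:\ gy_i=r_i(F(x))}\delta_{g^{-1}x}.
\]
This measure depends only on $Gx$. It is continuous in $x$ because $G\to Gy_i$ is
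a finite covering. Gluing these frames with the weights
$(\psi_i\circ F)/(1-\psi)$ gives a robust frame of size at most $C$ on
$\{\psi<1\}$.
\end{proof}

We apply the theorem in the following form. Let $\SO(2)$ be the group of rotations
about $e_3$, and let $\tau$ be the half-turn about $e_1$.

\begin{corollary}\label{cor:reduce}
Let $M$ be a compact $\SO(3)$-space without fixed points, and let $\sigma$ be a
robust frame on $M$ for the subgroup $\SO(2)$. Then
\[
\kappa(\SO(3),M)\le C+\sup_{x\in M}\bigl(|\sigma_x|+|\sigma_{\tau x}|\bigr).
\]
\end{corollary}

\begin{proof}
For $x\in\{\psi>0\}$, choose a rotation $g$ that takes the axis of $x$ to $\R e_3$,
and put $\rho_x=\frac12(\sigma_{gx}+\sigma_{\tau gx})$. Any other choice of $g$
differs from this one on the left by an element of $\SO(2)\cup\SO(2)\tau$, which
does not change $\rho_x$. Hence $\rho$ is well defined and invariant. It is
continuous because $g$ can be chosen continuously near any given point. Glue
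$\rho$ to the frame on $\{\psi<1\}$ with the weights $\psi$ and $1-\psi$.
\end{proof}

\section{The topological method for lower bounds}\label{sec:method}

Our lower bounds start at a highly symmetric cloud and break its symmetry in
stages. At each stage, every existing pose has to choose between several ways of
posing the perturbed cloud. A Borsuk--Ulam theorem finds a perturbation at which
many of these choices are tied, and each tie creates new poses. Dym, Lawrence and
Siegel \cite[Proposition C.1]{DLS} used this strategy for permutations, separating
coincident pairs of points one at a time. We need a version for Lie groups, in
which the broken symmetry is a cyclic group or a circle.

\begin{theorem}[Borsuk--Ulam for $\Z_p$; see \cite{Dold}]\label{thm:BU}
Let $p$ be prime, and let $L$ and $L'$ be representations of $\Z_p$ without
nonzero fixed vectors. If $\dim L'<\dim L$, then every continuous equivariant map
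$S(L)\to L'$ has a zero.
\end{theorem}

Let $G$ be $\SO(d)$ or $\Or(d)$. Let $x$ be either an ordered cloud or an
unordered cloud of distinct points, represented by a matrix $X$, and put $H=G_x$.
A \emph{displacement} is a matrix $y\in\R^{d\times n}$, and $x+y$ is the cloud
represented by $X+y$. The group $H$ acts linearly on displacements. In the ordered
case it acts on each column. In the unordered case it also permutes the columns in
the way that it permutes the points of $x$. In both cases $h(x+y)=x+hy$.

Call an $H$-invariant space $L$ of displacements \emph{transverse} if it contains
no nonzero matrix $\xi X$ with $\xi$ skew-symmetric. By \ref{F:tube}, applied to
$G$ or to $G\times S_n$, we then have $G_{x+y}=H_y$ for all small $y\in L$.

\begin{lemma}\label{lem:split}
Let $\rho$ be a robust frame, let $x$ and $H$ be as above, and put $k=|\rho_x|$.
Let $K$ be a closed normal subgroup of $H$, and put $Q=H/K$. Let $L$ be a
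transverse space of displacements such that $K$ acts trivially on $L$ and $Q$ acts
freely on $L\setminus\{0\}$. Then there are arbitrarily small $y\in L$ for which
$G_{x+y}=K$ and the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $Q=\Z_p$ with $p$ prime, and $j\le k$ satisfies $j(p-1)<\dim L$, then
$|\rho_{x+y}|\ge k+j(p-1)$.
\item If $Q$ is a circle acting by scalars on $L\cong\CC^m$, then
$|\rho_{x+y}|\ge k+m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small nonzero $y\in L$ we have $G_{x+y}=K$. The map $gK\mapsto g(x+y)$ then
identifies $\rho_{x+y}$ with a measure $\mu_y$ on $G/K$.

First we check continuity. If $y_i\to y$, then the maps $gK\mapsto g(x+y_i)$
converge uniformly. So every weak limit point of $\mu_{y_i}$ is carried to
$\rho_{x+y}$ by $gK\mapsto g(x+y)$. For $y\ne0$ this shows that $\mu_y$ is
continuous in $y$. For $y=0$ it shows that the image of $\mu_{y_i}$ in
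$G/H\cong Gx$ tends to $\rho_x$.

Next we localize at the poses of $x$. The map $G/K\to G/H$ is a principal bundle
for the right action of $Q$. Choose disjoint open neighborhoods $B_1,\dots,B_k$ of
the poses, over which this bundle is trivial. A trivialization gives a
$Q$-equivariant map $\theta_a$ from the preimage of $B_a$ to $Q$. Choose also a
continuous function $\varphi_a\ge0$ on $G/H$ that is supported in $B_a$ and
positive at the $a$-th pose. Regarding $\varphi_a$ as a function on $G/K$, put
\[
\nu_a(y)=(\theta_a)_*(\varphi_a\mu_y).
\]
This is a finitely supported measure on $Q$. It is continuous in $y$, and it is
nonzero when $y$ is small. Since the sets $B_a$ are disjoint,
\begin{equation}\label{eq:count}
|\rho_{x+y}|\ge\sum_{a=1}^k\#\operatorname{supp}\nu_a(y).
\end{equation}
For $h\in H$ we have $\rho_{x+hy}=\rho_{x+y}$ and $g(x+y)=gh^{-1}(x+hy)$. Hence,
for $q\in Q$, the measure $\nu_a(qy)$ is the translate of $\nu_a(y)$ by $q^{-1}$.
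From now on $y$ ranges over a small sphere in $L$.

For (i), view $\nu_1(y),\dots,\nu_j(y)$ as vectors in $\R^p$, and project each of
them to the subspace with coordinate sum zero. This is an equivariant map to a
representation of dimension $j(p-1)$ without nonzero fixed vectors. By
Theorem~\ref{thm:BU} it has a zero. At that zero each of the $j$ measures is
uniform, and so has $p$ atoms. Now apply \eqref{eq:count}.

For (ii), identify $Q$ with the unit complex numbers, and consider the moments
$\int\zeta^l\,d\nu_1(y)(\zeta)$ for $1\le l\le m-1$. Choose a prime $p\ge m$. With
respect to $\Z_p\subset Q$, the moments form an equivariant map to a
representation of real dimension $2m-2$ without nonzero fixed vectors. So they all
vanish at some $y$. Suppose that $\nu_1(y)$ has atoms $\zeta_1,\dots,\zeta_r$ with
$r<m$. The polynomial $\prod_i(1-\zeta/\zeta_i)$ vanishes on these atoms, while
its integral equals the total mass of $\nu_1(y)$. This is a contradiction. Thus
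$\nu_1(y)$ has at least $m$ atoms, and \eqref{eq:count} applies again.
\end{proof}

For unordered clouds, we usually obtain $L$ by moving some points and freezing the
rest.

\begin{corollary}\label{cor:split}
Let $\rho$ be a robust frame, and let $x$ be an unordered cloud of distinct points
with finite stabilizer $H$. Let $K$ be a normal subgroup of $H$ of prime index
$p$. Let $A\subseteq x$ be a union of $q$ orbits of $H$, and let $R\subseteq\R^d$
be an $H$-invariant subspace. Assume that
\begin{enumerate}[label=(\alph*)]
\item the stabilizer in $H$ of each point of $A$ lies in $K$ and acts trivially on
$R$, and
\item every skew-symmetric matrix that vanishes on $x\setminus A$ commutes with
$H$.
\end{enumerate}
If $j\le|\rho_x|$ and $j<q\dim R$, then moving the points of $A$ by arbitrarily
small vectors of $R$ yields a cloud with stabilizer $K$ and at least
$|\rho_x|+j(p-1)$ poses.
\end{corollary}

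\begin{proof}
Let $V$ be the space of displacements that move only points of $A$, by vectors of
$R$. By (a), the set $A$ consists of $pq$ orbits of $K$, and
\[
\dim V^H=q\dim R,\qquad\dim V^K=pq\dim R.
\]
Let $L$ be the orthogonal complement of $V^H$ in $V^K$. It has dimension
$(p-1)q\dim R$. The group $H/K$ has prime order and fixes no nonzero vector of
$L$, so it acts freely on $L\setminus\{0\}$. If $\xi X\in L$ with $\xi$
skew-symmetric, then $\xi$ commutes with $H$ by (b). Hence $\xi X$ is fixed by $H$
and must be zero. So $L$ is transverse, and Lemma~\ref{lem:split}(i) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:A}}\label{sec:A}

\begin{restated}{thm:A}
For every $n\ge4$, we have $\kappa(\SO(2),\cU_{2,n})=n$ and
$2n-2\le\kappa(\SO(3),\cU_{3,n})\le2n+C$.
\end{restated}

\begin{proof}
\emph{Upper bounds.} In the plane we align each point in turn, as in \cite{DLS}.
Write $x=\{z_1,\dots,z_n\}$ with $z_i\in\CC$. For $z_i\ne0$, let $g_i$ be the
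rotation that takes $z_i$ to the positive real axis. Put
\[
\sigma_x=\frac{\sum_i|z_i|^2\,\delta_{g_ix}}{\sum_i|z_i|^2},
\]
and put $\sigma_x=\delta_x$ if all $z_i$ vanish. This is a robust frame of size at
most $n$. Indeed, away from $z=0$ the weight of $g_ix$ tends to zero wherever
$g_i$ becomes undefined, and as $z\to0$ the whole orbit shrinks to a point.

For a cloud of points $(z_i,h_i)\in\CC\times\R=\R^3$, the same formula defines a
robust $\SO(2)$-frame of size at most $n$, for the same reasons. No unit cloud is
fixed by $\SO(3)$, so Corollary~\ref{cor:reduce} gives the bound $2n+C$.

\smallskip
\emph{Lower bound in the plane.} Fix a robust frame. Start with a regular $n$-gon
centered at the origin, whose stabilizer is $\Z_n$, and descend from $\Z_n$ to the
trivial group through subgroups of prime index. We maintain a cloud of distinct
points that consists of $q$ free orbits of its stabilizer and has at least $q$
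poses. Initially $q=1$.

For a step of index $p$, apply Corollary~\ref{cor:split} with $A=x$, $R=\R^2$ and
$j=q$. Condition (b) holds because $\SO(2)$ is abelian. The new cloud consists of
$pq$ free orbits and has at least $pq$ poses. At the end, $q=n$.

\smallskip
\emph{Lower bound in space.} Fix a robust frame and put $m=n-1$. Let $x$ consist
of the origin and a horizontal regular $m$-gon centered there. Its stabilizer is
$D_m$. Let $L$ be the two-dimensional space of displacements that move the center
vertically by some amount $\alpha$, and every vertex vertically by some amount
$\beta$. The subgroup $\Z_m$ acts trivially on $L$, and the other elements of
$D_m$ act by $-1$. A displacement $\xi X$ does not move the center, and its values
on the vertices sum to zero. So $L$ is transverse.

By Lemma~\ref{lem:split}(i) with $p=2$ and $j=1$, some $x+y$ has stabilizer $\Z_m$
and at least two poses. If its axial point is at the origin, move that point
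slightly along the axis. The stabilizer remains $\Z_m$ by \ref{F:stab}, and there
are still at least two poses by semicontinuity.

Now descend from $\Z_m$ as before. Let $A$ be the set of the $m$ points off the
axis, and let $R=\R^3$. A skew-symmetric matrix that vanishes on the axial point
generates rotations about the axis, so (b) holds. If $A$ consists of $q$ free
orbits and there are at least $2q$ poses, we apply Corollary~\ref{cor:split} with
$j=2q<3q$. This gives $pq$ free orbits and at least $2pq$ poses. At the end $q=m$,
and there are at least $2n-2$ poses.
\end{proof}

\section{Proof of Theorem~\ref{thm:B}}\label{sec:B}

\begin{restated}{thm:B}
For every $n\ge4$, we have $n\le\kappa(\SO(3),\cO_{3,n})\le n+1+C$.
\end{restated}

In Theorem~\ref{thm:A}, each orientation of the axis costs $n$ poses. With labels,
we can arrange that one orientation is cheap whenever the other is expensive.

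\begin{proof}
\emph{Upper bound.} Write an ordered cloud as $x=(z,h)\in\CC^n\times\R^n$. Then
$\SO(2)$ multiplies $z$ by unit scalars, and $\tau x=(\bar z,-h)$. Put
$P_z(t)=\sum_{i=1}^nz_it^{i-1}$, and fix distinct points $t_1,\dots,t_n$ in the
open upper half-plane. If $z\ne0$, then at most $n-1$ of the $2n$ numbers
\begin{equation}\label{eq:values}
|P_z(t_1)|,\dots,|P_z(t_n)|,\ |P_z(\bar t_1)|,\dots,|P_z(\bar t_n)|
\end{equation}
are zero. By compactness and homogeneity, there is an $\eta>0$ such that, for
every $z\ne0$, at most $n-1$ of them are smaller than $\eta\|z\|$.

For $z\ne0$, define
\[
a_j(z)=\min\Bigl\{1,\frac{|P_z(t_j)|}{\eta\|z\|}\Bigr\},
\qquad
w_j(z)=a_j(z)\prod_{i<j}\bigl(1-a_i(z)\bigr).
\]
Some $a_j(z)$ equals one, so $\sum_jw_j(z)=1$. When $w_j(z)>0$, let
$g_j\in\SO(2)$ be the rotation that makes $P_z(t_j)$ a positive real number. Put
\[
\sigma_x=\sum_jw_j(z)\,\delta_{g_jx},
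\]
and put $\sigma_x=\delta_x$ if $z=0$. As in the proof of Theorem~\ref{thm:A}, this
is a robust $\SO(2)$-frame.

All weights after the first index with $a_j(z)=1$ vanish. Therefore
$|\sigma_x|\le1+\#\{j:a_j(z)<1\}$. Moreover,
$|P_{\bar z}(t_j)|=|P_z(\bar t_j)|$. So the bound for $x$ counts small entries in
the first half of \eqref{eq:values}, and the bound for $\tau x$ counts small
entries in the second half. It follows that
\[
|\sigma_x|+|\sigma_{\tau x}|\le2+(n-1)=n+1,
\]
and Corollary~\ref{cor:reduce} gives the upper bound.

\smallskip
\emph{Lower bound.} Fix a robust frame $\rho$. For a unit vector $a\in\R^n$,
consider the collinear cloud $x_a=e_3a^\top$. Its poses have the form $ua^\top$,
where $u\in\R^3$ is a unit vector. Let
\[
b(a)=\int Xa\;d\rho_{x_a}(X)\in\R^3
\]
be the mean of $u$. The clouds $x_a$ and $x_{-a}$ lie in the same orbit, so
$b(-a)=-b(a)$. Since $n\ge4$, Theorem~\ref{thm:BU} gives an $a$ with $b(a)=0$. For
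this $a$ there are at least two poses.

The stabilizer of $x_a$ is $\SO(2)$. Horizontal displacements form a copy of
$\CC^n$, on which $\SO(2)$ acts by scalars. The displacements $\xi x_a$ form the
complex line $\CC a$ in it, so the orthogonal complement $L\cong\CC^{n-1}$ of this
line is transverse. Lemma~\ref{lem:split}(ii), with $K$ trivial, gives a cloud
with at least $2+(n-2)=n$ poses.
\end{proof}

\section{Proof of Theorem~\ref{thm:C}}\label{sec:C}

\begin{restated}{thm:C}
Let $d\ge4$ and $n\ge2$, and let $G$ be $\SO(d)$ or $\Or(d)$. Then
\[
dn-15d^2\log n\le\kappa(G,\cU_{d,n})\le\kappa(G\times S_n,\cO_{d,n})\le dn.
\]
\end{restated}

The middle inequality holds because forgetting the order of each pose turns a
robust frame for $G\times S_n$ into a robust frame on $\cU_{d,n}$. The last
inequality follows by applying the next lemma to the sphere of unit clouds, which
has dimension $dn-1$.

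\begin{lemma}\label{lem:dimension}
Let $\Gamma$ be a closed subgroup of $\Or(V)$, and let $M\subseteq V$ be an
invariant semialgebraic set of dimension $D$. Then $\kappa(\Gamma,M)\le D+1$.
\end{lemma}

The proof aligns the input with a sequence of templates. Each alignment maximizes
an inner product over an orbit, the operation behind max filtering \cite{CIMP}. We
then choose between templates in such a way that at most $D$ choices are nearly
tied at once.

\begin{proof}
\emph{A tree of templates.} For a closed subgroup $H$ of $\Gamma$, let $P_H$ be
the orthogonal projection onto $(V^H)^\perp$. By \ref{F:tube}, for each unit
vector $u\in(V^H)^\perp$ there is an $r>0$ such that every point at distance less
than $r$ from $Hu$ has a unique nearest point on $Hu$. Choose finitely many such
pairs $(u,r)$ whose neighborhoods cover the unit sphere of $(V^H)^\perp$.

Build a rooted tree as follows. The root has label $\Gamma$. A node with label $H$
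has one child for each chosen pair $(u,r)$, and this child has label $H_u$. Each
$H_u$ is a proper subgroup of $H$. A strictly decreasing chain of compact Lie
groups is finite, so the tree is finite by K\H{o}nig's lemma.

To each node $\alpha$ with label $H$ we attach an invariant open set
$U_\alpha\subseteq M$. To each $x\in U_\alpha$ we attach an $H$-orbit
$A_\alpha(x)\subseteq\Gamma x$, which depends only on $\Gamma x$ and is continuous
in the Hausdorff metric. At the root, these are $M$ and $\Gamma x$. We say that
$x$ \emph{stops} at $\alpha$ if $P_H$ vanishes on $A_\alpha(x)$. In that case
$A_\alpha(x)$ is a single point. At a leaf, every $x\in U_\alpha$ stops.

Suppose that $x\in U_\alpha$ does not stop, and let $\beta$ be the child with data
$(u,r)$. Define the \emph{score}
\[
s_\beta(x)=\max\Bigl\{0,\ r-\dist\Bigl(\frac{P_Hv}{\|P_Hv\|},Hu\Bigr)\Bigr\},
\qquad v\in A_\alpha(x).
\]
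It does not depend on $v$, and at least one child has positive score. Let
$U_\beta$ be the set where $s_\beta$ is defined and positive. Let $A_\beta(x)$ be
the set of maximizers of $\langle\cdot,u\rangle$ on $A_\alpha(x)$.

We have $\langle hv,u\rangle=\langle P_Hv,h^{-1}u\rangle$ for $h\in H$. So $hv$ is
a maximizer exactly when $h^{-1}u$ is the point of $Hu$ nearest to
$P_Hv/\|P_Hv\|$. That point is unique, and hence $A_\beta(x)$ is a single
$H_u$-orbit. Limits of maximizers are maximizers, so this orbit is continuous in
$x$. Finally, compact linear groups are real algebraic, so all these sets and
functions are semialgebraic.

\smallskip
\emph{The frame.} Choose a number $c_\beta>0$ for each node, and a number
$\eta\in(0,1)$. Give a child $\beta$ the weight
\[
w_\beta(x)=\max\Bigl\{0,\ c_\beta s_\beta(x)
-(1-\eta)\max_{\beta'}c_{\beta'}s_{\beta'}(x)\Bigr\},
\]
where $\beta'$ ranges over all children of the same parent. Define $\rho^\alpha$
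on $U_\alpha$ from the leaves upwards. If $x$ stops at $\alpha$, let
$\rho^\alpha_x$ be the point mass at $A_\alpha(x)$. Otherwise put
\[
\rho^\alpha_x=\frac{\sum_\beta w_\beta(x)\rho^\beta_x}{\sum_\beta w_\beta(x)}.
\]
By induction, $\rho^\alpha_x$ is supported on $A_\alpha(x)$ and depends only on
$\Gamma x$. At a point that does not stop, it is continuous by gluing. At a point
$x$ that stops, it is continuous because $A_\alpha(x')$ tends to the single point
$A_\alpha(x)$ as $x'\to x$. The measure at the root is therefore a robust frame
$\rho$.

\smallskip
\emph{The size.} Consider a list of $D+1$ pairs of siblings $(\beta_i,\beta_i')$
in which the $\beta_i$ are distinct and no $\beta_i$ equals any $\beta_j'$. There
are finitely many such lists. As $x$ ranges over the points where all the scores
involved are positive, the vectors
\begin{equation}\label{eq:ratios}
\bigl(s_{\beta_i}(x)/s_{\beta_i'}(x)\bigr)_{i\le D+1}
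\end{equation}
form a semialgebraic subset of $\R^{D+1}$ of dimension at most $D$. Its closure
has the same dimension \cite[Section 2.8]{BCR}, and hence has measure zero. The
map $c\mapsto(c_{\beta_i'}/c_{\beta_i})_i$ is a submersion. We can therefore
choose $c$ so that, for every list, its image lies outside this closure.

If $w_{\beta_i}(x)$ and $w_{\beta_i'}(x)$ are both positive, then the $i$-th entry
of \eqref{eq:ratios} is within a factor $1/(1-\eta)$ of
$c_{\beta_i'}/c_{\beta_i}$. So for small enough $\eta$, there is no $x$ at which
all nodes of some list have positive weight.

Fix $x$, and consider the subtree of nodes that are reached from the root through
positive weights. Each of its leaves contributes one pose. At each of its internal
nodes, mark one child and pair every other child $\beta$ with the marked child
$\beta'$. The number of pairs is one less than the number of leaves. By the
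previous paragraph it is at most $D$, and so $|\rho_x|\le D+1$.
\end{proof}

It remains to prove the first inequality of Theorem~\ref{thm:C}. In
Section~\ref{sec:A}, the coefficient of $n$ was the number of poses that we could
force before breaking the symmetry of the polygon. When $d\ge4$ there is a second,
orthogonal plane, in which a few extra points can force more than $d$ poses.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:C}]
Let $s$ be the least power of two with $s\ge2d+(d+1)\log n$. Put $r=2s+d-4$ and
$N=n-r$. Then $r\le14d\log n-4$. If $N<8$, then $n<15d\log n$ and the claimed
bound is negative. So assume that $N\ge8$. It suffices to find a cloud with at
least $dN$ poses.

Fix a robust frame. Padding with copies of the origin embeds $\cU_{d,n'}$
equivariantly in $\cU_{d,n}$ for each $n'\le n$, and the frame restricts to each
of these spaces. We may therefore work with clouds of at most $n$ distinct nonzero
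points.

Write $\R^d=\Pi\oplus\Pi'\oplus\R^{d-4}$, where $\Pi$ and $\Pi'$ are orthogonal
planes. Choose $m=2^a$ with $2m\le N<4m$. Then $m\ge4$ and $a\le\log n-1$, so
\begin{equation}\label{eq:surplus}
s\ge3d+(d+1)a.
\end{equation}
Our initial cloud has three parts, with all polygons centered at the origin:
\begin{itemize}[itemsep=0pt]
\item two regular $m$-gons in $\Pi$, of radii $1$ and $2$, with no common mirror
line;
\item two regular $s$-gons in $\Pi'$, of radii $3$ and $4$, with no common mirror
line;
\item the points $(4+i)f_i$, where $f_1,\dots,f_{d-4}$ is an orthonormal basis of
$\R^{d-4}$.
\end{itemize}
An orthogonal symmetry of this cloud preserves norms, so it preserves each polygon
and fixes each $f_i$. For either choice of $G$, the stabilizer is therefore
$\Z_m\times\Z_s$.

First we break the factor $\Z_s$, by halving it $\log s$ times. Use
Corollary~\ref{cor:split} with $R=\Pi'$ and with $A$ the set of the $2s$ points in
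$\Pi'$. Each point of $A$ has stabilizer $\Z_m$, which gives (a). A skew-symmetric
matrix that vanishes on the other points generates rotations of $\Pi'$, which
gives (b). After $t$ steps, $A$ consists of $2^{t+1}$ orbits and there are at
least $2^t$ poses, so we can take $j=2^t$ in the next step. We end with a cloud
that has stabilizer $\Z_m$ and at least $s$ poses. The displacements are small, so
its $r$ points in $\Pi^\perp$ still span $\Pi^\perp$. We freeze these $r$ points.

\begin{claim}
For $0\le t\le a$, put $H_t=\Z_{m/2^t}$ and $q_t=\lfloor N/|H_t|\rfloor$. There is
a cloud with stabilizer $H_t$ that consists of the frozen points and $q_t$ free
orbits of $H_t$, and that has at least $dq_t+(d+1)(a-t)$ poses.
\end{claim}

\begin{proof}[Proof of Claim]
Suppose that a cloud of this form has only $q_t-1$ free orbits. Then its padding
contains at least $|H_t|$ copies of the origin, and we can replace them by a tiny
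free orbit in $\Pi$. By semicontinuity, the number of poses does not drop. The new
points have smaller norm than all the others, so the stabilizer remains $H_t$. We
call this \emph{adding an orbit}.

We have $q_0\in\{2,3\}$. The case $t=0$ thus follows from \eqref{eq:surplus},
after adding an orbit if necessary.

Now take the cloud for some $t<a$. Apply Corollary~\ref{cor:split} with
$K=H_{t+1}$, with $A$ the union of the free orbits, with $R=\R^d$, and with
$j=dq_t-1$. Condition (b) holds because the frozen points span $\Pi^\perp$. The
new cloud has $2q_t$ free orbits of $H_{t+1}$, and its number of poses is at least
\[
2dq_t-1+(d+1)(a-t)=d(2q_t+1)+(d+1)(a-t-1).
\]
Since $q_{t+1}\in\{2q_t,2q_t+1\}$, adding at most one orbit completes the step.
\end{proof}

For $t=a$ we have $q_a=N$. The claim then gives a cloud with at least
$dN\ge dn-15d^2\log n$ poses.
\end{proof}

\end{document}
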